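\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}[section]
\newcounter{remctr}
\numberwithin{remctr}{section}
\newenvironment{rem}{\par\smallskip\refstepcounter{remctr}%
\textbf{Remark \theremctr}\ }{\hfill$\diamond$\par\smallskip}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\bar{\lambda}}

\begin{document}
\title{The Limits of the Bridge Construction:\\
Which Divergences Yield $M$-Estimators?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bridge divergences of Kuchibhotla, Mukherjee and Basu join the density power divergence (DPD) to its logarithmic version (LDPD). The intermediate objective functions are not sample averages, yet all of them yield $M$-estimators. We determine how far this phenomenon extends, without assuming any formula for the divergence. Let $D$ be a finite divergence, continuous along finite mixtures, on a convex set of distributions of dimension at least two. Suppose that in every two-point model its minimizers are those of some criterion affine in the true distribution $g$. We prove that $D(g,\cdot)$ is then an increasing function of $B(g,\cdot)$ for a single Bregman divergence $B$. On open convex sets of dimension at least three, a continuously differentiable divergence whose one-parameter estimating equations are nondegenerate $M$-equations has the estimating equations of a Bregman divergence. Examples show that neither dimension bound can be lowered. In the second setting, with smooth generators and weights, we find exactly when a convex combination of two estimating equations comes from a divergence. In particular, on a finite sample space with at least four points, the bridge construction gives no divergence if the DPD and the LDPD have different powers in $(0,1]$.
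\end{abstract}

\section{Introduction}\label{sec:intro}
Minimum divergence estimation fits a model by choosing the member closest to the distribution of the data. A divergence is especially convenient when the result is an $M$-estimator, since standard asymptotic and robustness theory then applies. For a true density $g$, a model density $f$ and a power $\alpha>0$, write
\[
t_1=\int f^{1+\alpha},\qquad t_2=\int gf^{\alpha},\qquad t_3=\int g^{1+\alpha}.
\]
The density power divergence (DPD) of \cite{bhhj98} is $t_1-(1+1/\alpha)t_2+t_3/\alpha$, and the corresponding estimator minimizes a sample average. Replacing each $t_i$ by $\log t_i$ gives the logarithmic density power divergence (LDPD) of \cite{jhhb01} and \cite{fe08}. \cite{kmb19} took a convex combination of the two estimating equations and found that it can be integrated. With $\bl=1-\lambda$, the outcome is the bridge density power divergence (BDPD)
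\begin{equation}\label{eq:bdpd}
\rho^{(\alpha,\lambda)}(g,f)=\frac1{\bl}\left\{\log(\lambda+\bl t_1)-\frac{1+\alpha}{\alpha}\log(\lambda+\bl t_2)+\frac1\alpha\log(\lambda+\bl t_3)\right\}.
\end{equation}
They stress that every member of this family yields an $M$-estimator, unlike the members of an earlier interpolating family of \cite{jhhb01}. They also note, without proof, that the construction seems to fail when the two equations use different powers (their Remark 2.1).

This raises two questions. Which divergences yield $M$-estimators? And which pairs of them can be joined by a bridge?

Later work has addressed such questions inside classes given by a formula. \cite{jb19} characterized the single-integral divergences that require no smoothing of the data. \cite{ray23} determined which functions may replace the logarithm in the LDPD, and \cite{gayen24} widened the range of weights in the bridge. The closest work is that of \cite{kob25}. He showed that the BDPD is equivalent to a Bregman divergence, placed it in a class of Bregman divergences generated by functions of the $L_{1+\alpha}$ norm, and found that this class meets the class of \cite{ray23} only in the BDPD. \cite{kf14} had earlier identified the Bregman members of their H\"older class.

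The classical characterizations of Bregman divergences \citep{savage71,bgw05} begin with one loss whose expectation is minimized, so they assume the additivity that is in question here. \cite{gs03} derive an additive criterion from a consistency condition under pooling of data. They need every four alternatives to be ranked in every possible order by some data set. This fails even for the squared Euclidean distance, which never ranks the middle one of three collinear points last. To our knowledge, it was not known whether some divergence of a different form could yield $M$-estimators that no Bregman divergence provides.

Our results are the following. Dimension always refers to the convex set of distributions, so that $k$ sample points give dimension $k-1$.
\begin{enumerate}
\item In dimension at least two, a finite continuous divergence yields $M$-estimators in every model if and only if it is an increasing transformation of a Bregman divergence, the transformation being allowed to depend on $g$. Two-point models already force this. No differentiability, symmetry or integral form is assumed. The statement is false in dimension one.
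\item On a finite sample space with at least three points, if such a divergence is any function of $(t_1,t_2,t_3)$, then its generator can be taken to be a function of $t_1$. Thus no enlargement of the BDPD built on these three integrals goes beyond norm-based generators.
\item If $M$-estimators are defined by nondegenerate estimating equations, then a continuously differentiable divergence yields them exactly when it has the estimating equations of a Bregman divergence with positive definite Hessian. This holds on open sets of dimension at least three and fails in dimension two.
\item In the same setting, with smooth generators and weights, we give a necessary and sufficient condition for a bridge to exist. On four or more sample points, two BDPDs with different powers in $[0,1]$ can be bridged only by adding their Bregman generators. This proves the failure suspected by \cite{kmb19}.
\end{enumerate}

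Section \ref{sec:setup} fixes the notation. The first two results are proved in Section \ref{sec:rank}, the third in Section \ref{sec:eq} and the fourth in Section \ref{sec:bridge}. Section \ref{sec:con} discusses their scope.

\section{Divergences, $M$-Estimators and Pooling}\label{sec:setup}
Let $\G$ be a convex set of probability distributions, written as densities. Its dimension, finite or infinite, is that of the vector space $V$ spanned by the differences of its members. A \emph{polytope} is the set of all mixtures of finitely many members of $\G$, and a \emph{model} is any subset of $\G$.

A \emph{divergence} is a function $D:\G\times\G\to[0,\infty)$ such that $D(g,f)=0$ exactly when $g=f$. We call it \emph{continuous} if, on every polytope, it is continuous in each argument separately. A \emph{Bregman divergence} has the form
\begin{equation}\label{eq:breg}
B_\Phi(g,f)=\Phi(g)-\Phi(f)-\Phi'(f;g-f),
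\end{equation}
where the generator $\Phi$ is strictly convex and the one-sided directional derivative $\Phi'(f;g-f)$ is finite and affine in $g$.

\begin{defi}\label{def:M}
A divergence $D$ yields $M$-estimators in a model $\mathcal F$ if there is a real function $L(g,f)$, affine in $g$, such that $D(g,\cdot)$ and $L(g,\cdot)$ have the same minimizers over $\mathcal F$ for every $g\in\G$.
\end{defi}

The usual case is the expected loss $L(g,f)=\int\rho(x,f)g(x)\,d\mu(x)$. On a finite sample space every affine function is of this form. If $\G$ contains the point masses, then the value of $L$ at an empirical distribution is a sample average. Note that $L$ may change arbitrarily from one model to another.

\begin{defi}
A divergence $D$ respects pooling if, whenever $D(g_0,a)\le D(g_0,b)$ and $D(g_1,a)\le D(g_1,b)$, the mixtures $g_t=(1-t)g_0+tg_1$, $0<t<1$, satisfy $D(g_t,a)\le D(g_t,b)$, with strict inequality if either of the first two is strict.
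\end{defi}

In words, if two data sets both favour $a$ over $b$, then so does their union. This is the combination axiom of \cite{gs03}.

The BDPD illustrates these notions. For $\lambda<1$ let $\Phi(f)=(\lambda+\bl t_1)^{1/(1+\alpha)}$. Then $B_\Phi(g,f)=\Phi(g)-(\lambda+\bl t_2)\Phi(f)^{-\alpha}$, and hence
\begin{equation}\label{eq:kob}
\rho^{(\alpha,\lambda)}(g,f)=-\frac{1+\alpha}{\alpha\bl}\log\left(1-\frac{B_\Phi(g,f)}{\Phi(g)}\right).
\end{equation}
This is the equivalence found by \cite{kob25}. The next section shows that a representation of this kind is unavoidable.

\section{The Divergences that Yield $M$-Estimators}\label{sec:rank}
\begin{thm}[Rigidity of Rankings]\label{thm:rank}
Let $D$ be a continuous divergence on a convex set $\G$ of dimension at least two. The following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item $D$ yields $M$-estimators in every model.
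\item $D$ yields $M$-estimators in every model with two members.
\item $D$ respects pooling.
\item There are a Bregman divergence $B_\Phi$ and strictly increasing functions $\Psi_g$, $g\in\G$, such that $D(g,f)=\Psi_g(B_\Phi(g,f))$ for all $g,f\in\G$.
\end{enumerate}
The divergence $B_\Phi$ is unique up to a positive factor.
\end{thm}

\begin{proof}
Taking $L(g,f)=B_\Phi(g,f)-\Phi(g)$ shows that (d) implies (a), and (a) contains (b). Under (b), $D(g,a)-D(g,b)$ has the sign of an affine function of $g$, which gives (c).

Assume (c). Fix a polytope $K\subset\G$ of dimension $d\ge2$, identify its affine hull with $\R^d$, and let $C$ be its interior. Let $\A$ be the $(d+1)$-dimensional space of affine functions on $\R^d$, with a Euclidean norm. For $z,z'\in\A$, write $z\sim z'$ if $z$ is a positive multiple of $z'$.

\medskip\noindent\emph{Step 1: ties occur on hyperplanes.}
For $a\ne b$ in $K$, let $K_-$ and $K_+$ be the sets of $g\in K$ where $D(g,a)-D(g,b)$ is negative and positive. They are disjoint, convex and relatively open in $K$, with $a\in K_-$ and $b\in K_+$. So some unit vector $\ell\in\A$ is nonpositive on $K_-$ and nonnegative on $K_+$. It takes both signs on $K$, because both sets have interior points.

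If $\ell$ vanished at a point of $K_-$, a small move towards a point with $\ell>0$ would give a point of $K_-$ with $\ell>0$. Thus $\ell<0$ on $K_-$, and likewise $\ell>0$ on $K_+$. Any other point of $K$ is a limit of points of $K_-$, by pooling it with $a$, and of points of $K_+$, by pooling it with $b$. Hence $\ell$ vanishes there. We obtain a unique unit vector $\ell(a,b)=-\ell(b,a)$ with
\begin{equation}\label{eq:sign}
\operatorname{sign}\{D(g,a)-D(g,b)\}=\operatorname{sign}\ell(a,b)(g),\qquad g\in K.
\end{equation}
It is negative at $a$ and positive at $b$, and its zero hyperplane meets $C$. Our goal is a continuous map $S:K\to\A$ such that
\begin{equation}\label{eq:goal}
S(a)-S(b)\sim\ell(a,b)\quad\text{for all }a\ne b.
\end{equation}

\noindent\emph{Step 2: four properties of $\ell$.}
Call three distinct points of $C$ \emph{tied} if $D(g,\cdot)$ has the same value at all three for some $g\in C$.
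\begin{enumerate}[label=(F\arabic*),nosep]
\item $\ell(a,b)$ is continuous in $(a,b)$.
\item For distinct $a,b,c\in K$, the vectors $\ell(a,c)$ and $\ell(b,c)$ are linearly independent.
\item For fixed $b$, the map $a\mapsto\ell(a,b)$ from $C\setminus\{b\}$ to the unit sphere of $\A$ is open. Hence the set of $a$ for which $\ell(a,b)$ lies in a given two-dimensional subspace is nowhere dense.
\item The tied triples form an open set. For a tied triple, $\ell(a,c)=s\,\ell(a,b)+t\,\ell(b,c)$ with $s,t>0$.
\end{enumerate}

For (F1), let $(a_n,b_n)\to(a,b)$. Any limit point of $\ell(a_n,b_n)$ is a unit vector that is nonpositive on $K_-$ and nonnegative on $K_+$, so it equals $\ell(a,b)$.

If (F2) failed, $\ell(a,c)$ and $\ell(b,c)$ would have the same zero hyperplane. By \eqref{eq:sign}, so would $\ell(a,b)$. This hyperplane would strictly separate each two of the three points, which is impossible.

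By (F1) and (F2), the map in (F3) is a continuous injection between $d$-dimensional manifolds. It is open by Brouwer's invariance of domain. The second claim follows because $d\ge2$.

For (F4), let the triple be tied at $g$. The independent functions $\ell(a,b)$ and $\ell(b,c)$ vanish at $g$, so their hyperplanes cross transversally there. By (F1), they still cross inside $C$ after a small change of the triple, and this gives openness. The function $\ell(a,c)$ vanishes on the part of the intersection that lies in $C$, hence on all of it. So it equals $s\,\ell(a,b)+t\,\ell(b,c)$ for some $s,t$. At a point of $C$ with $\ell(a,b)>0=\ell(b,c)$, Equation \eqref{eq:sign} gives $\ell(a,c)>0$. Thus $s>0$, and similarly $t>0$.

\medskip\noindent\emph{Step 3: local solutions exist.}
For $a\ne b$ in $C$, a \emph{chart at $(a,b)$} is a pair of continuous maps $S:U\to\A$ and $T:W\to\A$, on disjoint open neighbourhoods of $a$ and $b$ in $C$, such that
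\[
S(x)-T(y)\sim\ell(x,y),\qquad x\in U,\ y\in W.
\]
To build one, choose $g\in C$ with $\ell(a,b)(g)=0$. The unit vectors of $\A$ that vanish at $g$ form a sphere of dimension $d-1\ge1$. By (F3), there are distinct $p,q\in C\setminus\{a,b\}$ with $\ell(p,b)(g)=\ell(q,b)(g)=0$. Any three of $a,b,p,q$ are then tied. By (F4), we may choose $U$ and $W$ so that any three of $x,y,p,q$ are tied whenever $x\in U$ and $y\in W$.

For $z\in U\cup W$ write $\ell(p,q)=s_z\,\ell(p,z)+t_z\,\ell(z,q)$. The coefficients are unique, positive and continuous in $z$. Put $S(x)=t_x\,\ell(x,q)$ and $T(y)=t_y\,\ell(y,q)$. Then
\begin{equation}\label{eq:two}
S(x)-T(y)=t_x\,\ell(x,q)+t_y\,\ell(q,y)=s_x\,\ell(x,p)+s_y\,\ell(p,y).
\end{equation}
This vector lies in the plane $E_p$ spanned by $\ell(x,p)$ and $\ell(p,y)$, and in the analogous plane $E_q$. By (F4), so does $\ell(x,y)$. If $E_p\ne E_q$, the two vectors are therefore proportional.

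If $E_p=E_q$, this plane is spanned by $\ell(x,p)$ and $\ell(x,q)$, by (F2), and it contains $\ell(y,p)$. For fixed $x$, (F3) shows that this happens only for a nowhere dense set of $y$. Proportionality thus holds for all $y$, by continuity. The factor is positive, since both vectors are positive combinations of the independent vectors $\ell(x,p)$ and $\ell(p,y)$. So $(S,T)$ is a chart.

\medskip\noindent\emph{Step 4: local solutions are unique.}
Let $\Gamma$ be the group of maps $z\mapsto\kappa z+e$ of $\A$, with $\kappa>0$ and $e\in\A$. It sends charts to charts. We claim that two charts $(S,T)$ and $(S',T')$ on the same neighbourhoods differ by one element of $\Gamma$.

Put $w_{xy}=S(x)-T(y)$, so that $S'(x)-T'(y)=\kappa_{xy}w_{xy}$ with $\kappa_{xy}>0$. Fix $x$ and $y\ne y'$. By (F2) and (F3), there is $x'\in U$ such that $w_{xy}$, $w_{xy'}$ and $w_{x'y}$ are independent. The identity
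\[
w_{x'y'}=w_{x'y}-w_{xy}+w_{xy'}
\]
also holds with each term multiplied by its own $\kappa$. Comparing coefficients gives $\kappa_{xy}=\kappa_{xy'}$. By symmetry $\kappa_{xy}$ does not depend on $x$ either, so it is a constant $\kappa$. Then $S'(x)-\kappa S(x)=T'(y)-\kappa T(y)$ for all $x,y$, and both sides equal a constant $e$.

\medskip\noindent\emph{Step 5: a solution on $C$.}
By Steps 3 and 4, the germs at $a$ of the first components of charts at $(a,b)$ form one $\Gamma$-orbit. This orbit is locally constant in $b$, since a chart at $(a,b)$ is also a chart at $(a,b')$ for $b'$ near $b$. As $d\ge2$, the set $C\setminus\{a\}$ is connected. So the orbit depends only on $a$, and we denote it by $\mathcal S(a)$.

If $S$ is the first component of a chart, then at each $x\in U$ the set $\mathcal S(x)$ consists of the germs of $\gamma\circ S$, $\gamma\in\Gamma$. These germs are distinct, because $S$ is injective by (F2). Hence the sets $\mathcal S(x)$ are the fibres of a covering space of $C$. Since $C$ is convex, this covering has a global section. That is, there is a continuous $S:C\to\A$ whose germ at every $a$ lies in $\mathcal S(a)$.

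Fix $b\in C$. For each $a\ne b$, some chart at $(a,b)$ has first component $S$ near $a$. So there is $T_a\in\A$ with $S(x)-T_a\sim\ell(x,b)$ for all $x$ near $a$. The point $T_a$ lies on the lines $S(x)+\R\,\ell(x,b)$, no two of which are parallel by (F2). It is therefore unique and locally constant in $a$, and so equals a constant $T$ on $C\setminus\{b\}$.

Now take $a=b-tv$ with $v\ne0$ and small $t>0$. The affine function $S(a)-T$ is negative at $a$ and positive at $b$, so its linear part is positive on $v$. Let $t\downarrow0$. Then $S(b)-T$ vanishes at $b$, and its linear part is nonnegative on every $v$. Hence $T=S(b)$, and \eqref{eq:goal} holds on $C$.

\medskip\noindent\emph{Step 6: the boundary of $K$.}
Let $b_n\in C$ tend to $b\in K\setminus C$, and fix distinct $a_1,a_2\in C$. Write $S(a_i)-S(b_n)=s_{in}\,\ell(a_i,b_n)$, so that
\[
S(a_1)-S(a_2)=s_{1n}\,\ell(a_1,b_n)-s_{2n}\,\ell(a_2,b_n).
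\]
By (F1) and (F2) the coefficients converge, and so does $S(b_n)$. Thus $S$ extends continuously to $K$, and $S(a)-S(b)$ is a nonnegative multiple of $\ell(a,b)$ for all $a\ne b$. If it were zero, any $c\in C$ with $S(c)\ne S(a)$ would give $\ell(c,a)=\ell(c,b)$, contrary to (F2). This proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 7: the Bregman divergence.}
Suppose that $S'$ also satisfies \eqref{eq:goal}, and write $S'(a)-S'(b)=\kappa_{ab}\{S(a)-S(b)\}$. Summing around three distinct points and using (F2) gives $\kappa_{ab}=\kappa_{bc}=\kappa_{ca}$. So $\kappa_{ab}$ is constant and $S'=\kappa S+e$. Hence
\[
B(g,f)=S(f)(g)-S(g)(g)
\]
is unique up to a positive factor. By \eqref{eq:sign}, $B(g,\cdot)$ and $D(g,\cdot)$ order $K$ in the same way. In particular $B(g,f)>0$ for $f\ne g$.

Fix $g_*\ne f_*$ in $\G$, and normalize $B(g_*,f_*)=1$ on each polytope of dimension at least two that contains them. Any two such polytopes lie in a third, so these functions fit together into one function $B$ on $\G\times\G$. Put $\Phi(g)=B(g,f_*)$ and $L(g,f)=B(g,f)-\Phi(g)$. Then $L$ is affine in $g$ and continuous in $f$ on polytopes. Also $\Phi(g)\ge-L(g,f)$, with equality exactly when $g=f$, so $\Phi$ is strictly convex. Applying this inequality in both orders to $f$ and $f_t=f+t(g-f)$ gives
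\[
L(f,f)-L(g,f)\le\frac{\Phi(f_t)-\Phi(f)}{t}\le L(f,f_t)-L(g,f_t).
\]
Thus $\Phi'(f;g-f)=L(f,f)-L(g,f)$, which means that $B=B_\Phi$. This proves (d) and the uniqueness.
\end{proof}

\begin{rem}
Dimension two is needed. Let $\G=(0,1)$ be the set of nondegenerate Bernoulli distributions, and let $D(g,f)=(f-g)_++2(g-f)_+$. For $a<b$, the difference $D(g,a)-D(g,b)$ has the sign of $3g-2a-b$, so (b) and (c) hold. Under (d), the tie at $g=(2a+b)/3$ would give
\[
\frac{\Phi(b)-\Phi(a)}{b-a}=\frac{\Phi'(a)+2\Phi'(b)}{3}.
\]
Solving for $\Phi'(b)$ shows that $\Phi$ is twice differentiable. Expanding as $b\downarrow a$ then gives $\Phi''(a)/2=2\Phi''(a)/3$. So $\Phi$ is affine, a contradiction.
\end{rem}

\begin{rem}
Bregman divergences have flat bisectors \citep{bnn10}, and Theorem \ref{thm:rank} is a converse. For geodesic metrics, \cite{bus55} showed that flat bisectors single out the Euclidean, hyperbolic and spherical geometries. Placing a third point from two fixed ones, as in Step 3, is an idea used by \cite{gs03}. The difficulty here is that the bisectors of three points need not meet inside $\G$, so (F4) is available only for some triples. Steps 4 and 5 overcome this.
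\end{rem}

We can now describe all enlargements of the BDPD that use the same three integrals.

\begin{cor}\label{cor:three}
Let $\G$ be the set of positive probability mass functions on $k\ge3$ points, and let $\alpha>0$. Suppose that a continuous divergence is a function of $(t_1,t_2,t_3)$ and yields $M$-estimators in every model with two members. Then (d) holds with a generator $\Phi(f)$ that depends only on $\sum_xf(x)^{1+\alpha}$.
\end{cor}

\begin{proof}
The divergence is invariant under permutations of the sample points. By uniqueness, a permutation multiplies $B$ by a positive constant, which is $1$ because the permutation has finite order. Take $f_*$ in Step 7 to be uniform. Then $L$ is invariant too.

Let $a\ne b$ have the same value $t$ of $t_1$. The divergence ties $a$ and $b$ wherever $\sum g(b^\alpha-a^\alpha)=0$. By H\"older's inequality, this affine function of $g$ is negative at $a$ and positive at $b$. So it is a positive multiple of $L(g,a)-L(g,b)$. The argument with three points in Step 7 now gives
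\[
L(g,f)=-\kappa\sum gf^\alpha+e(g)\qquad\text{whenever }\sum f^{1+\alpha}=t,
\]
where the constant $\kappa$ and the affine function $e$ depend only on $t$. The function $e$ is permutation invariant, hence constant. Therefore $\Phi(f)=-L(f,f)=\kappa t-e$ depends only on $t$.
\end{proof}

\section{Rigidity of the Estimating Equations}\label{sec:eq}
\cite{kmb19} recognize their $M$-estimators through the estimating equation. That is a local property, and it says nothing directly about two-point models. We now show that it too leads to Bregman divergences.

From here on $\G$ is \emph{open}, in the sense that every segment in $\G$ can be prolonged within $\G$. Examples are the positive mass functions on a finite set, and the densities whose ratio to a fixed density is bounded away from $0$ and $\infty$. A \emph{slice} is the intersection of $\G$ with the affine hull of finitely many of its members. It is an open convex subset of that hull. We call $D$ \emph{continuously differentiable} if, on every slice, each $D(g,\cdot)$ is continuous and is $C^1$ away from $g$. No regularity in $g$ is required. Differentials are taken in $f$, and $\partial_vD(g,f)$ is the derivative at $\theta=0$ in the mixture model $f+\theta v$.

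\begin{enumerate}[label=\bfseries(M)]
\item For every $f\in\G$ and nonzero $v\in V$, there is a linear functional $\psi=\psi_{f,v}$ on $V$ with $\psi(v)\ne0$ such that, for all $g\ne f$,
\[
\partial_vD(g,f)=0\iff\psi(g-f)=0.
\]
\end{enumerate}
An unbiased estimating function $\psi(x)$ gives such a functional, with $\psi(g-f)=\int\psi g$. The condition $\psi(v)\ne0$ is the usual nondegeneracy. Nothing is assumed about how $\psi$ depends on the model.

\begin{thm}[Rigidity of Estimating Equations]\label{thm:eq}
Let $D$ be a continuously differentiable divergence on an open convex set $\G$ of dimension at least three. Then (M) holds if and only if there is a generator $\Phi$, which is $C^2$ with positive definite Hessian $H$ on every slice, such that
\begin{equation}\label{eq:conf}
\partial_vD(g,f)=m(g,f)\,\partial_vB_\Phi(g,f)=m(g,f)\,H(f)[f-g,v]
\end{equation}
for all $g\ne f$ and all $v$, with $m(g,f)>0$. The divergence $B_\Phi$ is unique up to a positive factor.
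\end{thm}

\begin{proof}
Equation \eqref{eq:conf} gives (M) with $\psi=H(f)[\,\cdot\,,v]$. For the converse, it suffices to prove existence and uniqueness on a slice of dimension $d\ge3$, since the slices then fit together as in Step 7 above. So let $\G\subset V=\R^d$.

\medskip\noindent\emph{Step 1: the equation is linear in the direction.}
Fix $f$. For $x\ne0$, condition (M) shows that the kernel of $dD(f+tx,f)$ consists of $0$ and the $v$ with $\psi_{f,v}(x)=0$. This kernel does not depend on $t\ne0$ and does not contain $x$. So the differential is nonzero and determines a point $n(x)$ of the dual projective space, which depends only on the line through $x$. The map $n$ has three properties.
\begin{itemize}[nosep]
\item If $x$ is a combination of $x_1$ and $x_2$, then $\ker n(x)\supset\ker n(x_1)\cap\ker n(x_2)$. So collinear points go to collinear points.
\item Bases go to bases, since a common null vector $v\ne0$ of the images would give $\psi_{f,v}=0$.
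\item It is onto. Given a hyperplane with basis $v_1,\dots,v_{d-1}$, some $x\ne0$ is annihilated by all the $\psi_{f,v_i}$, and that hyperplane is $\ker n(x)$.
\end{itemize}
Thus $n$ is a bijection that preserves collinearity in both directions. By the fundamental theorem of projective geometry \citep[Chapter II]{artin57}, such a map between the projective spaces of real vector spaces of dimension $d\ge3$ is induced by a linear isomorphism. Calling it $A(f)$, we get
\[
dD(g,f)=m(g,f)\,\omega_g(f),\qquad\omega_g(f)=A(f)(f-g),\qquad m(g,f)\ne0.
\]

The quadratic form of $A(f)$ has no nonzero root. We scale $A(f)$ so that this form is positive and $\|A(f)\|=1$. Along the segment from $g$ to $f$, the function $D(g,\cdot)$ rises from zero and its derivative never vanishes. Hence $m>0$.

The map $A$ is continuous. Indeed, let $A_*$ be a limit point of $A(f_n)$ as $f_n\to f$. For every $g\ne f$, continuity of $dD(g,\cdot)$ makes $A_*(f-g)$ a nonnegative multiple of $A(f)(f-g)$. So $A(f)^{-1}A_*$ is a nonnegative scalar, which is $1$ by the normalization.

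\medskip\noindent\emph{Step 2: one integrating factor serves all $g$.}
Call a positive continuous function $c$ a \emph{factor for $g$} near $f_0$ if $c\,\omega_g$ is the differential of a $C^1$ function there. Choose $g_1,g_2,g_3$ with $f_0-g_1$, $f_0-g_2$, $f_0-g_3$ independent. The functions $u_i=D(g_i,\cdot)$ extend to $C^1$ coordinates on a box around $f_0$. In this box $\omega_{g_i}=a_i\,du_i$, with $a_i$ positive and continuous.

The differential of $D((g_i+g_j)/2,\cdot)$ is a positive multiple of $a_i\,du_i+a_j\,du_j$. This function therefore depends only on $(u_i,u_j)$, and so does the ratio of its two partial derivatives. Write $a_i/a_j=R_{ij}(u_i,u_j)$. Fixing $u_3$ in $R_{12}=R_{13}/R_{23}$ gives $a_1/a_2=h_1(u_1)/h_2(u_2)$ with $h_1,h_2$ positive and continuous. Put $c=h_1/a_1=h_2/a_2$. Then
\[
c\,a_3=h_1(u_1)R_{31}(u_3,u_1)=h_2(u_2)R_{32}(u_3,u_2)
\]
is a function $h_3(u_3)$. So $c\,\omega_{g_i}=h_i(u_i)\,du_i$, and $c$ is a factor for all three points.

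If $c'$ is another factor for both $g_1$ and $g_2$, then $c'a_i$ depends only on $u_i$ for $i=1,2$. So $c'/c$ is a function of $u_1$ alone and also of $u_2$ alone, and is constant near $f_0$. It follows that the same $c$ is a factor for every $g_3$ outside the plane through $f_0,g_1,g_2$. Choose $d+1$ affinely independent such points. Since $\omega_g$ is affine in $g$, the function $c$ is a factor for all $g$ on one neighbourhood of $f_0$. These local factors are unique up to constants and $\G$ is convex. They therefore continue to a global factor $c$, unique up to a constant, and each $c\,\omega_g$ is exact on $\G$.

\medskip\noindent\emph{Step 3: the generator.}
Put $H=cA$. Taking differences in $g$ shows that $f\mapsto H(f)x$ is exact for each $x$. So there is a $C^1$ map $P$ with $d\langle P(f),x\rangle=H(f)x$ for all $x$. Fix $g_0$, let $dQ(f)=H(f)(f-g_0)$, and put
\[
\Phi(f)=\langle P(f),f-g_0\rangle-Q(f).
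\]
Then $d\Phi=P$. So $\Phi$ is $C^2$ with Hessian $H$, which is positive definite, and \eqref{eq:conf} holds with $m/c$ in place of $m$. The Hessian of any other generator satisfying \eqref{eq:conf} is $c'A$ for a global factor $c'$. This gives uniqueness.
\end{proof}

\begin{rem}
Dimension three is needed. On three sample points let
\[
D(g,f)=(g_1-f_1)^4+(g_2-f_2)^4,
\]
where the subscripts denote coordinates. With $x=g-f$, the equation $\partial_vD=0$ reads $v_1x_1^3+v_2x_2^3=0$. This is equivalent to $v_1^{1/3}x_1+v_2^{1/3}x_2=0$, so (M) holds. In a smooth one-parameter model with derivative $\dot f_\theta$, the estimating function at an observation $y$ is
\[
\psi(y,\theta)=\sum_{i=1}^2\dot f_\theta(i)^{1/3}\{\mathbf 1(y=i)-f_\theta(i)\}.
\]
Equation \eqref{eq:conf} would require a linear map sending each $(x_1,x_2)$ to a positive multiple of $(x_1^3,x_2^3)$. Such a map fixes the directions $(1,0)$, $(0,1)$ and $(1,1)$, so it is scalar. But it would have to send the direction $(1,2)$ to $(1,8)$.
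\end{rem}

\begin{rem}
For $D(g,f)=\|g-f\|$, Step 1 amounts to a classical characterization of inner product norms in dimension at least three \citep{james47}. The separation of variables in Step 2 is familiar from additive utility theory \citep{debreu60}. In smooth information geometry, rescaled Bregman divergences arise from the $1$-conformally flat manifolds of \cite{kurose94}. That structure is defined by derivatives at $f=g$, which need not exist here.
\end{rem}

\section{Which Divergences Can Be Bridged?}\label{sec:bridge}
Let $\G$ be open and of dimension at least three, and let \emph{smooth} mean $C^\infty$ on every slice. By Theorem \ref{thm:eq}, the two ends of a bridge may be taken to be Bregman divergences. Suppose that their generators $\Phi_0,\Phi_1$ are smooth, with positive definite Hessians $H_0,H_1$. Before the estimating functions are combined, each may be multiplied by a weight that does not depend on the data. For smooth positive weights $w_0,w_1$, the combined equation is
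\begin{equation}\label{eq:pencil}
\lambda\,w_0(f)H_0(f)[f-g,v]+\bl\,w_1(f)H_1(f)[f-g,v]=0.
\end{equation}
We say that it \emph{comes from a divergence} if, for some continuously differentiable divergence $D$, it is equivalent to $\partial_vD(g,f)=0$ for all $g\ne f$ and all $v$. Put $r=w_1/w_0$. If $r$ is constant, the generator $\lambda\Phi_0+\bl r\Phi_1$ works, and we call the bridge \emph{trivial}.

\begin{thm}[Existence of Bridges]\label{thm:bridge}
Under the assumptions above, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item Equation \eqref{eq:pencil} comes from a divergence for some $\lambda\in(0,1)$.
\item It does so for every $\lambda\in(0,1)$.
\item At each $f$ with $dr(f)\ne0$ there is a number $a$ such that $H_1(f)[x,v]=aH_0(f)[x,v]$ for all $x\in V$ and all $v\in\ker dr(f)$.
\end{enumerate}
\end{thm}

\begin{proof}
We work on a slice of dimension at least three. Nested slices give the same $a$, and the generators constructed below fit together by the uniqueness in Theorem \ref{thm:eq}. Let $\xi_i=dB_{\Phi_i}(g,\cdot)$, $\kappa=\bl/\lambda$ and $\omega_g=\xi_0+\kappa r\xi_1$. Equation \eqref{eq:pencil} says that $\omega_g(v)=0$, and we have $d\omega_g=\kappa\,dr\wedge\xi_1$.

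Assume (i). Let $X,Y$ be smooth vector fields in $\ker\omega_g$ near a point $f\ne g$. Their flows preserve $D(g,\cdot)$. The commutator of the flows at time $t$ moves $f$ to $f+t^2[X,Y]+o(t^2)$, so $[X,Y]$ also lies in $\ker dD=\ker\omega_g$. Hence
\[
0=\omega_g\wedge d\omega_g=\kappa\,\xi_0\wedge dr\wedge\xi_1.
\]
Suppose that $dr(f)\ne0$, and let $T_ix$ be the restriction of $H_i(f)[x,\cdot\,]$ to $\ker dr(f)$. The last display, for all $g$, shows that $T_1x=a(x)T_0x$ whenever $T_0x\ne0$. If $T_0x$ and $T_0y$ are independent, then $a(x)=a(x+y)=a(y)$. Since $T_0$ has rank at least two, $a(x)$ is a constant $a$. By linearity $T_1=aT_0$, which is (iii).

Assume (iii) and fix $\lambda$. Where $dr\ne0$ we have $a>0$ and $dr\wedge\xi_1=a\,dr\wedge\xi_0$. Put $\eta=\kappa a\,dr/(1+\kappa ra)$ at these points, and $\eta=0$ elsewhere. Then
\begin{equation}\label{eq:eta}
d\omega_g=\eta\wedge\omega_g\qquad\text{for every }g.
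\end{equation}
Taking two $g$ with independent $\omega_g$ exhibits $\eta$ locally as the solution of a smooth linear system of full column rank. So $\eta$ is smooth. Differentiating \eqref{eq:eta} gives $d\eta\wedge\omega_g=0$. The $\omega_g$ span the dual space, which has dimension at least three, so $d\eta=0$. Write $\eta=-d\log c$. Then every $c\,\omega_g$ is closed, hence exact. Step 3 of the proof of Theorem \ref{thm:eq} gives a generator with Hessian $c(H_0+\kappa rH_1)$. This proves (ii), which contains (i).
\end{proof}

Condition (iii) says that the two ends must already have the same estimating equation in every model lying in a regular level set of $r$.

To apply this to the BDPD, fix $k$ disjoint cells of positive finite measures $\mu_1,\dots,\mu_k$. Let $\G_k$ be the set of densities with a positive constant height $f_j$ on each cell and no mass elsewhere. This includes a sample space of $k$ points. The BDPD with power $\gamma\in[0,1]$ and bridge parameter $\nu\in[0,1]$ has the generator in \eqref{eq:kob}, or $\int f^{1+\gamma}$ if $\nu=1$ and $\gamma>0$, or $\int f\log f$ if $\gamma=0$. In each case the Hessian is a positive function of $f$ times
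\begin{equation}\label{eq:A}
A_{\gamma,\nu}(f)[v,v]=\int f^{\gamma-1}v^2-\frac{(1-\nu)\left(\int f^\gamma v\right)^2}{\nu+(1-\nu)\int f^{1+\gamma}}.
\end{equation}

With power $\alpha$ for the DPD and $\beta>0$ for the LDPD, the two estimating functions used by \cite{kmb19} are $A_{\alpha,1}[f-g,v]$ and $(\int f^{1+\beta})A_{\beta,0}[f-g,v]$. The Hessian of the LDPD generator is $\beta(\int f^{1+\beta})^{-\beta/(1+\beta)}A_{\beta,0}$. So their weights give
\begin{equation}\label{eq:r}
r(f)=\text{const}\cdot\left(\int f^{1+\beta}\right)^{(1+2\beta)/(1+\beta)},
\end{equation}
which is not constant. If $\alpha=\beta$, the two forms agree whenever $\int f^\alpha v=0$, so (iii) holds. The BDPD is thus a nontrivial bridge. It exists because the DPD and the LDPD give the same estimator in models with constant $\int f^{1+\alpha}$. For different powers there is no such agreement.

\begin{cor}[No Bridge between Different Powers]\label{cor:mixed}
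Let $k\ge4$, and let $\Phi_0,\Phi_1$ generate two BDPDs on $\G_k$ with different powers $\alpha,\beta\in[0,1]$ and any bridge parameters in $[0,1]$. For smooth positive weights and $\lambda\in(0,1)$, Equation \eqref{eq:pencil} comes from a divergence only if the bridge is trivial. In particular, with the weights \eqref{eq:r}, a DPD of power $\alpha$ and an LDPD of power $\beta>0$ give no divergence.
\end{cor}

\begin{proof}
Write $\asymp$ for equality up to factors bounded above and below in terms of $\mu_1,\dots,\mu_k$. From \eqref{eq:A}, we have $A_{\gamma,0}\le A_{\gamma,\nu}\le A_{\gamma,1}$ and
\[
A_{\gamma,0}[v,v]=\min_s\int f^{\gamma-1}(v-sf)^2.
\]
Let $y=v-sf$ at the minimum. Since $\int v=0$, the Cauchy--Schwarz inequality gives $s^2=(\int y)^2\le A_{\gamma,0}[v,v]\int f^{1-\gamma}$. Therefore
\[
A_{\gamma,1}[v,v]\le2\left(1+\int f^{1-\gamma}\int f^{1+\gamma}\right)A_{\gamma,0}[v,v].
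\]
Both integrals are bounded, because $f_j\le1/\mu_j$ and $\gamma\le1$. Hence $A_{\gamma,\nu}[v,v]\asymp\sum_jf_j^{\gamma-1}v_j^2$.

Take $f_j=\delta^j$ for $j<k$ with $\delta$ small, so that $f_k\asymp1$. The coordinate $v_k$ is a fixed linear combination of the others, and $\delta^{j(\gamma-1)}\ge1$. So
\[
A_{\gamma,\nu}[v,v]\asymp\sum_{j<k}\delta^{j(\gamma-1)}v_j^2.
\]
By the min--max principle, the eigenvalues of the form with power $\beta$ relative to the form with power $\alpha$ are $\asymp\delta^{j(\beta-\alpha)}$, $j=1,\dots,k-1$. They are distinct for small $\delta$. Their discriminant is real analytic in $f$, so they are distinct on a dense subset of $\G_k$.

At a point with $dr\ne0$, condition (iii) gives an eigenvalue of multiplicity at least $k-2\ge2$. So $dr$ vanishes on a dense set, and $r$ is constant.
\end{proof}

\begin{rem}
Theorem \ref{thm:bridge} also produces bridges. Let $\Phi_1=h\circ\Phi_0$ with $h$ smooth, $h'>0$ and $h''\ge0$. Then $H_1=h'H_0+h''\,d\Phi_0\otimes d\Phi_0$, so (iii) holds whenever $r$ is a smooth function of $\Phi_0$.
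\end{rem}

\section{Concluding Remarks}\label{sec:con}
The BDPD suggests that integrating estimating equations might give many divergences with new $M$-estimators. Theorems \ref{thm:rank} and \ref{thm:eq} mark the limit of that programme. Under their regularity and dimension conditions, a divergence that yields $M$-estimators in all models has the minimizers, respectively the estimating equations, of a Bregman divergence. A search among such divergences for a better compromise between latent bias and spurious minima is therefore a search for a convex generator.

The theorems do not restrict divergences that yield $M$-estimators only in particular models, such as location models, or only after auxiliary parameters are added. A divergence that takes infinite values is covered only on convex sets where it is finite. Finally, on a general sample space the criterion we obtain is affine in $g$, and writing it as an integral may require a further continuity assumption.

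\end{document}
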